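# On the size of symbolic models with convex cells for self-triggered control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symbolic self-triggered design of Hashimoto, Saoud, Kishida, Ushio and Dimarogonas uses about $L^{nM}$ symbolic states to hold an input for $M$ steps, where $n$ is the state dimension and $L>1$ is the Lipschitz constant. We ask how far the exponent $n$ can be lowered by using arbitrary convex cells, for reachability and safety specifications that are feasible with a fixed margin. We consider invertible discrete-time plants with Lipschitz dependence on one scalar input from an arbitrary compact set. For planar plants with a Lipschitz Jacobian, the optimal worst-case exponent is exactly $7/4$. For an $\alpha$-Hölder Jacobian it is $2-\alpha/(2+2\alpha)$. In every dimension $n\ge2$, the exponent is at least $n-1/(2n)$ for smooth plants, and it equals $n$ if only first derivatives are bounded. The lower bounds use finite input and initial sets that grow with $M$.

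## I. Introduction

A self-triggered controller saves communication by deciding in advance how long its input will be held [2]. In [1], such controllers are synthesized for reachability and safety specifications by solving a game on a symbolic model. The method handles non-convex safety sets and needs only a Lipschitz constant $L$. Its cost is the size of the model. A ball of radius $\eta$ is propagated over $M$ steps to a ball of radius $L^M\eta$, so the lattice must have a mesh of order $L^{-M}$.

Several techniques make abstractions smaller by changing the shape of their cells, for example through optimized aspect ratios [3] or overlapping ellipsoids [4]. One might expect large gains from them here, since an invertible plant cannot keep expanding a bounded region in all directions.

In this paper, we bound the worst-case gain for all models with convex cells, including those tailored to the plant and the specification. We consider invertible single-input plants (Assumption 1) and specifications that are feasible with a margin (Definition 2), and obtain two results.

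- For planar plants with a Lipschitz Jacobian, $L^{(7/4+\epsilon)M}$ cells suffice without any additional communication. The bound holds up to factors linear in the number of communications and the size of the safety set (Theorem 1).
- For all $n\ge2$ and $L>1$, there are smooth plants that need $L^{(n-1/(2n)-\epsilon)M}$ cells. If only first derivatives are bounded, $L^{(n-\epsilon)M}$ cells can be necessary. These examples have finite input and initial sets that grow with $M$, and disconnected safety sets (Theorem 2).

Hence the exponent of [1] is optimal under its own Lipschitz assumption, and for smooth planar plants in our class it can be lowered by exactly $1/4$.

Our results are related to other limits on abstraction. Data-rate arguments, such as invariance entropy [5], count control signals. In our smooth planar example about $L^{M/4}$ signals suffice, so such arguments cannot give the exponent $7/4$. The rate-distortion bounds of [6] relate size to accuracy for autonomous systems. Bounds exponential in dimension times horizon are proved in [7] for sampling-based estimation of reachable sets. In contrast, we study controller synthesis for a fully known plant.

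The proofs borrow ideas from outside control. The upper bound uses an incidence theorem that Cohen, Pohoata and Zakharov [9] proved for Heilbronn's triangle problem, together with hyperbolic times [13]. Pohoata [11], building on [10], showed with number fields that this incidence theorem is sharp. Our lower bound needs a configuration of the same kind that a smooth plant can recognize in real time. We obtain one from Behrend's idea of placing digit vectors on a sphere [12], and we let a horseshoe map read the digits, in the spirit of [14].

*Notation.* Let $\mathbb N_{a:b}$ be the set of integers in $[a,b]$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\mathcal B_r(x)$ for the closed ball, and $e_i$ for the $i$-th unit vector. Let $\mathsf{Int}_r(X)=\{x\mid\mathcal B_r(x)\subseteq X\}$. For $y\in\mathbb R^d$, let $\mathsf d(y)$ be the distance from $y$ to $\mathbb Z^d$ in the maximum norm.

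## II. Problem formulation

### A. System description

Consider the plant
$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in U, \tag{1}$$
where $U\subset[-1,1]$ is compact. Let $\phi(x,u,k)$ be the state reached from $x$ by holding $u$ for $k$ steps.

**Assumption 1.** Each $f(\cdot,u)$ is injective and continuously differentiable. There are $L>1$, $H\ge1$ and $\alpha\in[0,1]$ such that, for all $x,x'\in\mathbb R^n$ and $u,u'\in U$,

- (A1) $\|f(x,u)-f(x',u)\|\le L\|x-x'\|$;
- (A2) $\|f(x,u)-f(x,u')\|\le H|u-u'|$;
- (A3) $\|D_xf(x,u)-D_xf(x',u)\|\le H\|x-x'\|^\alpha$. □

Condition (A1) is the assumption of [1]. For $\alpha=0$, (A3) follows from (A1) if $H\ge2L$. By induction,
$$\|\phi(x,u,k)-\phi(x,u',k)\|\le kHL^k|u-u'|. \tag{2}$$

A specification consists of compact initial, safety and target sets $X_0,X_S,X_F$, with $X_0,X_F\subseteq X_S$. Every initial state must be steered to $X_F$ without leaving $X_S$. At each communication, the controller receives the state and returns a pair $(u,m)$, and the plant then holds $u$ for $m$ steps. We denote by $V$ the least number of unit cubes that cover $X_S$.

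### B. Symbolic models with convex cells

**Definition 1.** A *convex symbolic model* consists of

- a set $\widetilde X$ of states, with a nonempty convex cell $E_q\subseteq\mathbb R^n$ for each $q\in\widetilde X$;
- a finite set $\widetilde U\subseteq U$ and a set $\widetilde M=\mathbb N_{1:M_{\max}}$;
- a transition map $\widetilde G:\widetilde X\times\widetilde U\times\widetilde M\to2^{\widetilde X}$ such that
$$\phi(E_q,u,m)\subseteq\bigcup_{q'\in\widetilde G(q,u,m)}E_{q'}. \tag{3}$$

Let $\widetilde X_S$ and $\widetilde X_F$ be the sets of states whose cells lie in $X_S$ and $X_F$, respectively. The *size* of the model is $|\widetilde X_S|$. □

Condition (3) is what a strong alternating simulation relation [1, Def. 4] requires of the sets of plant states related to each $q$. The model of [1, Def. 5] is the special case in which the cells are equal balls around lattice points.

The game of [1, Alg. 1] starts from $P^{(0)}=\widetilde X_F$. It forms $P^{(j+1)}$ by adding to $P^{(j)}$ every $q\in\widetilde X_S$ that has a pair $(u,m)$ with
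$$\widetilde G(q,u,m)\subseteq P^{(j)},\qquad \widetilde G(q,u,k)\subseteq\widetilde X_S\quad\forall k\in\mathbb N_{1:m}. \tag{4}$$
We say that the model *achieves $K$ communications* if the cells of $P^{(K)}$ cover $X_0$. By (3), (4) and induction, every point in a cell of $P^{(K)}$ can be steered safely to $X_F$ with at most $K$ communications. For $q\in P^{(K)}\setminus\widetilde X_F$, the same first input serves all points of $E_q$.

### C. Problem statement

We compare symbolic models with controllers that have a margin.

**Definition 2.** Let $\delta>0$ and $W_0=\mathsf{Int}_\delta(X_F)$. Form $W_{j+1}$ by adding to $W_j$ every $x$ that has a pair $(u,m)\in U\times\mathbb N_{1:M}$ with
$$\mathcal B_\delta(\phi(x,u,m))\subseteq W_j,\qquad\mathcal B_\delta(\phi(x,u,k))\subseteq X_S\quad\forall k\in\mathbb N_{0:m}. \tag{5}$$
The specification is *$(K,M,\delta)$-feasible* if $X_0\subseteq W_K$. □

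**Problem 1.** Given $n$, $L$ and $\alpha$, find the infimum $\Theta$ of the numbers $\theta$ with the following property. For all $H$ and $\delta$ there is a constant $C$ such that, for all $K,M\ge1$, every $(K,M,\delta)$-feasible instance satisfying Assumption 1 has a convex symbolic model of size at most $CKVL^{\theta M}$ that achieves $K$ communications. □

**Remark 1** (The lattice model). A standard robustness argument, cf. [8], gives $\Theta\le n$. In the model of [1], take the precision and the quantization parameter $\varepsilon=\eta_x=\delta L^{-M}/8$. Let $\widetilde U$ be $\delta L^{-M}/(2MH)$-dense in $U$.

Suppose that $(x,u,m)$ satisfies (5), that $\tilde x$ is a lattice point within $\eta_x$ of $x$, and that $\tilde u\in\widetilde U$ is nearest to $u$. By (2), for $k\le m$ the cells of $\widetilde G(\tilde x,\tilde u,k)$ lie within $\delta/2+2L^M\eta_x+2\eta_x\le\delta$ of $\phi(x,u,k)$. By induction, every lattice point within $\eta_x$ of $W_j$ belongs to $P^{(j)}$. The size is $O(VL^{nM})$. □

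Throughout the paper, we write
$$\gamma=\frac1{1+\alpha}\in\Big[\frac12,1\Big],\qquad\theta_n=n-\frac{1-\gamma}{n}.$$
In particular, $\theta_2=(3+\gamma)/2$, which is $7/4$ for $\alpha=1$.

## III. Constructing small symbolic models in the plane

In this section, $n=2$ and $\alpha>0$. We write $A\lesssim B$ if $A\le CM^CB$, where $C$ depends only on $L,H,\alpha,\delta$ and a given $\epsilon\in(0,1)$. Let $\rho$ be the largest number such that
$$\rho\le\min\{1,\delta/4\},\qquad H(2\rho)^{1+\alpha}\le\rho/(4M).$$
Then $1/\rho\lesssim1$.

### A. Elliptic cells

Fix $x$, $u$ and $m\in\mathbb N_{0:M}$. Let $x_k=\phi(x,u,k)$ and $A_k=D_x\phi(x,u,k)$. We first identify a region in which the linearization is accurate.

**Lemma 1.** If $\|A_kv\|\le\rho L^{-\gamma(m-k)}$ for all $k\in\mathbb N_{0:m}$, then
$$\|\phi(x+v,u,k)-x_k-A_kv\|\le\rho/4\qquad\forall k\in\mathbb N_{0:m}.$$

*Proof.* Denote the left side by $\xi_k$. We show by induction that $\xi_k\le\frac{k\rho}{4M}L^{k-m}$, starting from $\xi_0=0$. If this holds for $k$, then $\|\phi(x+v,u,k)-x_k\|\le2\rho L^{-\gamma(m-k)}$. By (A1), (A3) and $\gamma(1+\alpha)=1$,
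$$\xi_{k+1}\le L\xi_k+H(2\rho)^{1+\alpha}L^{k-m}\le\tfrac{(k+1)\rho}{4M}L^{k+1-m}.\qquad\blacksquare$$

Define the ellipse
$$E(x,u,m)=\{x+v\mid v^\top\Gamma v\le\rho^2\},\qquad\Gamma=\sum_{k=0}^mL^{2\gamma(m-k)}A_k^\top A_k.$$
Lemma 1 gives
$$\phi(E(x,u,m),u,k)\subseteq\mathcal B_{\delta/2}(x_k)\qquad\forall k\in\mathbb N_{0:m}. \tag{6}$$
Let $a\le b$ be the semi-axes of this ellipse. Let
$$\omega=\max_{k\in\mathbb N_{0:m}}L^{-(1+\gamma)k}|\det A_k|\in[1,L^{2M}],$$
and let $\kappa$ be an index that attains the maximum.

The next lemma shows that the ellipse has unusually small area only when $\omega$ is large. It also shows that injectivity confines the points with large $\omega$ to small discs.

**Lemma 2.** The following statements hold.

(i) $1/a\lesssim L^m$ and $1/(ab)\lesssim L^{(1+\gamma)m}\omega$.

(ii) $b\le L^{-\gamma\kappa}/\omega$.

(iii) If $|u'-u|\le\rho L^{-\kappa}/(4MH)$ and $\|\phi(x',u',\kappa)-x_\kappa\|\le\rho/2$, then $\|x'-x\|\le L^{-\gamma\kappa}/\omega$.

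*Proof.* (i) The first bound follows from $\|\Gamma\|\le(m+1)L^{2m}$.

For the second, stack the matrices $L^{\gamma(m-k)}A_k$ vertically. By the Cauchy–Binet formula, $\det\Gamma$ is the sum of the squared $2\times2$ minors of the stacked matrix. Consider a minor with rows from blocks $k\le k'$. Since $A_{k'}=BA_k$ with $\|B\|\le L^{k'-k}$, its absolute value is at most
$$L^{\gamma(m-k)+\gamma(m-k')+k'-k}|\det A_k|\le L^{(1+\gamma)(m-k)}|\det A_k|\le L^{(1+\gamma)m}\omega.$$
The bound now follows from $ab=\rho^2/\sqrt{\det\Gamma}$.

(ii) For $j\le\kappa$, write $A_\kappa=B_jA_j$ with $\|B_j\|\le L^{\kappa-j}$. These matrices are invertible because $\omega\ge1$. The choice of $\kappa$ gives $|\det B_j|\ge L^{(1+\gamma)(\kappa-j)}$. An invertible $2\times2$ matrix satisfies $\|B^{-1}\|=\|B\|/|\det B|$, so
$$\|B_j^{-1}\|\le L^{-\gamma(\kappa-j)},\qquad\|A_\kappa^{-1}\|\le L^{-\gamma\kappa}/\omega. \tag{7}$$
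Every point $x+v$ of the ellipse has $\|A_\kappa v\|\le\rho\le1$, which proves (ii).

(iii) Let $y=\phi(x',u,\kappa)-x_\kappa$. By (2), $\|y\|\le3\rho/4$. For $\|z\|\le\rho$, put
$$F(z)=\phi(x+A_\kappa^{-1}z,u,\kappa)-x_\kappa.$$
By (7), the vector $v=A_\kappa^{-1}z$ satisfies the hypothesis of Lemma 1 with $\kappa$ in place of $m$. Hence $\|F(z)-z\|\le\rho/4$.

The continuous map $z\mapsto z-F(z)+y$ therefore sends $\mathcal B_\rho(0)$ into itself. By Brouwer's theorem, $F(z)=y$ for some $z$ in this disc. Since $\phi(\cdot,u,\kappa)$ is injective, $x'=x+A_\kappa^{-1}z$, and (7) finishes the proof. ∎

### B. Selecting the cells

Nearby states may need different inputs, and their ellipses may then point in different directions. An area estimate alone does not bound the number of ellipses needed to cover such states. We use the following form of [9, Thm. 1.1].

> For every $\epsilon>0$ there is $C_\epsilon$ with the following property. Let $\tau\in(0,1]$, let $p_1,\dots,p_I\in[0,1]^2$, and let $\ell_i$ be a line through $p_i$. If $\operatorname{dist}(p_i,\ell_j)>\tau$ for all $i\ne j$, then $I\le C_\epsilon\tau^{-3/2-\epsilon}$.

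**Lemma 3.** Let $Y\subseteq[0,1]^2$ and $\tau\in(0,1]$, and let $\ell_y$ be a line through each $y\in Y$. One can choose $O_\epsilon(\tau^{-3/2-\epsilon})$ of these lines so that every point of $Y$ is within $2\tau$ of a chosen line.

*Proof.* Let $Y'$ be a maximal $\tau$-separated subset of $Y$, so that $|Y'|=O(\tau^{-2})$. For distinct $y,y'\in Y'$, draw an arc from $y$ to $y'$ if $\operatorname{dist}(y',\ell_y)\le\tau$. By the cited theorem, every independent set has at most $I=C_{\epsilon/2}\tau^{-3/2-\epsilon/2}$ vertices.

By Turán's theorem, any $\nu$ vertices span at least $\nu(\nu/I-1)/2$ arcs. So one of them, together with its out-neighbors, accounts for at least $\nu/(2I)$ of these vertices. Choose its line, delete these vertices, and repeat. After at most $2I\ln|Y'|+1$ steps no vertex remains. Finally, every point of $Y$ is within $\tau$ of $Y'$. ∎

**Lemma 4.** Let $Y\subset\mathbb R^2$. Suppose that each $x\in Y$ is assigned a pair $(u_x,m_x)\in U\times\mathbb N_{1:M}$ with $\phi(x,u_x,k)\in X_S$ for all $k\in\mathbb N_{0:m_x}$. Then $Y$ is covered by $\lesssim VL^{(\theta_2+\epsilon)M}$ of the ellipses $E(x,u_x,m_x)$, $x\in Y$.

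*Proof.* Divide $Y$ into classes according to $m_x$, $\kappa$, and the integer powers of two $a_0,b_0,\omega_0$ with $a\in[a_0,2a_0)$, $b\in[b_0,2b_0)$ and $\omega\in[\omega_0,2\omega_0)$. By Lemma 2, there are $\lesssim1$ classes. Fix one of them, and write $m$ for its value of $m_x$.

Divide $[-1,1]$ into intervals of length at most $\rho L^{-\kappa}/(4MH)$, and cover $X_S$ by $\lesssim V$ squares of diameter $\rho/2$. Group the points of the class by the interval that contains $u_x$ and the square that contains $\phi(x,u_x,\kappa)$. This gives $\lesssim VL^\kappa$ groups. By Lemma 2(ii) and (iii), each group lies in a disc of radius
$$\Delta=L^{-\gamma\kappa}/\omega_0\ge b_0.$$
It can therefore be covered by $O((\Delta/b_0)^2)$ squares of side $b_0/2$.

Rescale one such square to $[0,1]^2$. Apply Lemma 3 to the points of the group in it, with the major axes of their ellipses as lines and $\tau=a_0/(2b_0)$. In the original scale, each of these points is within $a_0/2$ of the major axis of a chosen ellipse, and within $b_0/\sqrt2$ of its center. Since $1/4+1/2<1$, it lies in that ellipse.

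The number of ellipses chosen for the class is
$$\lesssim VL^\kappa\Big(\frac\Delta{b_0}\Big)^2\Big(\frac{b_0}{a_0}\Big)^{3/2+\epsilon}
=\frac{VL^{(1-2\gamma)\kappa}}{\omega_0^2}\cdot\frac{1}{a_0\sqrt{a_0b_0}}\Big(\frac{b_0}{a_0}\Big)^{\epsilon}.$$
We have $\gamma\ge1/2$ and $b_0\le1$. By Lemma 2(i), the right side is thus $\lesssim V\omega_0^{-3/2}L^{(1+(1+\gamma)/2+\epsilon)m}$. The claim follows from $\omega_0\ge1$. ∎

**Theorem 1.** Let Assumption 1 hold with $n=2$ and $\alpha\in(0,1]$, and let the specification be $(K,M,\delta)$-feasible with $K,M\ge1$. For every $\epsilon>0$, there is a convex symbolic model that achieves $K$ communications and has size at most
$$CKVL^{(\theta_2+\epsilon)M},$$
where $C$ depends only on $L,H,\alpha,\delta,\epsilon$. Its cells are squares and ellipses.

*Proof.* Tile the plane by closed squares of diameter $\delta/2$, and make each square a symbolic state. At most $8V/\delta^2$ of them lie in $X_S$.

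For each $j\in\mathbb N_{1:K}$, apply Lemma 4 to $W_j\setminus W_{j-1}$, with pairs given by (5) and with $\epsilon/2$ in place of $\epsilon$. Make each selected ellipse a symbolic state of *level* $j$. Since $M^C=O(L^{\epsilon M/2})$, the size bound holds.

Let $\mathcal Q_j$ consist of the squares that meet $W_0$ and the ellipses of level at most $j$. The cells of $\mathcal Q_j$ cover $W_j$. Let $\widetilde U$ be a finite set containing the inputs of the selected ellipses, and let $\widetilde M=\mathbb N_{1:M}$. Define the transitions as follows.

- For an ellipse $q=E(x,u_x,m_x)$ of level $j$, let $\widetilde G(q,u_x,m_x)$ consist of the states of $\mathcal Q_{j-1}$ whose cells meet $\phi(E_q,u_x,m_x)$.
- In all other cases, let $\widetilde G(q,u,k)$ consist of the squares that meet $\phi(E_q,u,k)$.

In the first case, the image lies in $W_{j-1}$ by (5) and (6). Hence (3) holds in both cases.

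A square that meets $W_0$ lies in $X_F$, so $\mathcal Q_0\subseteq P^{(0)}$. Suppose that $\mathcal Q_{j-1}\subseteq P^{(j-1)}$, and let $q=E(x,u_x,m_x)$ have level $j$. By (5) and (6), $q\in\widetilde X_S$. For $k<m_x$, the squares in $\widetilde G(q,u_x,k)$ lie in $\mathcal B_\delta(\phi(x,u_x,k))\subseteq X_S$. Thus $q$ is added by the rule (4), and $\mathcal Q_j\subseteq P^{(j)}$. Since $X_0\subseteq W_K$, the model achieves $K$ communications. ∎

**Remark 2.** Theorem 1 bounds the number of symbolic states, and hence the number of entries in the controller's table. Its cells are selected using the sets $W_j$, so it does not bound the time needed to find them. □

## IV. A lower bound for all convex symbolic models

Let $n\ge2$ and $d=n-1$, and write states as $(s,t)\in\mathbb R^d\times\mathbb R$. We construct a plant that first shears the state by an amount that depends on the input. It then tests whether the result is close to a fine lattice. The initial states are chosen so that no two of them can share a winning cell.

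### A. The input set

**Lemma 5.** Fix an integer $r\ge1$. There is $c>0$ such that, for every sufficiently large integer $B$, there are a finite set $U\subset[0,1]$ with $|U|\ge cB^{(1-1/n)(r-2)}$ and maps $v:U\to[0,1]^d$ and $\zeta:U\to[0,1)$ with the following properties.

(i) $B^rv(u)\in\mathbb Z^d$ and $\|v(u)-v(u')\|_\infty\le3|u-u'|$. If $n=2$, then $v(u)=u$.

(ii) $\mathsf d\big(B^r(v(u)-v(u'))\zeta(u)\big)\ge1/(2B)$ whenever $u\ne u'$.

*Proof.* Let $S$ be the largest integer with $4r(2S)^n\le B$. For vectors $a^1,\dots,a^d\in(\mathbb N_{0:S-1})^r$, with entries indexed by $i\in\mathbb N_{0:r-1}$, put
$$a=\sum_{p=1}^d(2S)^{p-1}a^p.$$
The vector $a$ determines $a^1,\dots,a^d$, and its entries are less than $(2S)^d$. Thus $\|a\|^2$ takes at most $r(2S)^{2d}$ values. It follows that at least $S^{dr}/(r(2S)^{2d})\ge cB^{d(r-2)/n}$ of these vectors have the same norm. Each of them defines an element of $U$ by
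$$u=\sum_ia_iB^{i-r},\qquad v_p(u)=\sum_ia_i^pB^{i-r},\qquad\zeta(u)=\sum_ia_iB^{-i-1}.$$
Below, $\bar a$ is the vector of a second input $u'\ne u$.

(i) We have $|a_i^p-\bar a_i^p|\le|a_i-\bar a_i|$. This is clear if the digits with $p\ge2$ all agree, and otherwise $|a_i-\bar a_i|\ge S$.

Since $|a_i-\bar a_i|\le B/4$, the highest nonzero term of $\sum_i|a_i-\bar a_i|B^i$ is at least twice the sum of the others. This sum is therefore at most $3\,|\sum_i(a_i-\bar a_i)B^i|$, which gives the Lipschitz bound. The other claims are immediate.

(ii) Since $\|a\|=\|\bar a\|$,
$$\sum_p(2S)^{p-1}\langle a^p-\bar a^p,a\rangle=\langle a-\bar a,a\rangle=\tfrac12\|a-\bar a\|^2>0.$$
Hence $\langle a^p-\bar a^p,a\rangle\ge1$ for some $p$. For this $p$, expand
$$B^r(v_p(u)-v_p(u'))\zeta(u)=\sum_{i,j}(a_i^p-\bar a_i^p)\,a_jB^{i-j-1}.$$
The coefficient of each power of $B$ is an integer of absolute value at most $rS(2S)^d\le B/8$. The terms with $i>j$ sum to an integer. Those with $i=j$ sum to a number in $[1/B,1/8]$. Those with $i<j$ contribute at most $1/(4B)$ in absolute value. This proves (ii). ∎

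### B. The plant

Let $U$ and $v$ be as in Lemma 5. Let $\psi:\mathbb R\to\mathbb R$ be smooth, with
$$\psi(0)=0,\qquad|\psi'|\le4,\qquad|\psi'(t)-\psi'(t')|\le C_\psi|t-t'|^\alpha. \tag{8}$$
For $x=(s,t)$, define the shear
$$\Psi_0(x,u)=(y(x,u),t),\qquad y(x,u)=s-t\,v(u)+\psi(t)e_1.$$

Next, let $\lambda$ be a positive multiple of $16$. Fix a smooth function $\sigma$ with $\sigma(t+1)=\sigma(t)+1$, $0\le\sigma'\le3$, and $\sigma=0$ on $[-1/4,1/4]$. Define a map $\Psi$ by performing, for $p=1,\dots,d$ in turn, the two assignments
$$t\leftarrow s_p+\frac{t}{16\lambda},\qquad\text{then}\qquad s_p\leftarrow s_p-\frac{\sigma(\lambda t)}{\lambda}, \tag{9}$$
and finally $s\leftarrow\lambda s$. Let
$$Z=\{(s,t)\mid\|s\|_\infty\le1,\ |t|\le2,\ \mathsf d(\lambda s)\le1/8\},\qquad Z'=\{(s,t)\in Z\mid\|\lambda s\|_\infty\le1/8\}.$$

Starting in $Z$, the bound $|t|\le2$ persists throughout (9). So each argument of $\sigma$ is within $1/4$ of the integer nearest to $\lambda s_p$. Writing $[\cdot]$ for the nearest integer vector, we obtain
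$$(s,t)\in Z\ \Longrightarrow\ \text{the $s$-component of }\Psi(s,t)\text{ is }\lambda s-[\lambda s]. \tag{10}$$
Moreover, if $s\in[0,1/16]^d$ and $t\in[0,1]$, then the new value of $t$ is again in $[0,1]$.

We now realize $\Psi_0,\Psi,\Psi,\dots$ by one plant with Lipschitz constant $L$. The state will move through a row of balls $\mathcal R_k=\mathcal B_{3n}(kRe_1)$, $k\ge0$. For a trajectory $x_0,x_1,\dots$, we write $z_k=x_k-kRe_1$.

**Lemma 6.** There are an integer $T$, a number $R>6n$, and a plant $f$ satisfying Assumption 1 for which each $f(\cdot,u)$ is a $C^\infty$ diffeomorphism and the following hold.

(i) $f(\mathcal R_k,u)$ meets no $\mathcal R_{k'}$ with $k'\ne k+1$.

(ii) If $x_k\in\mathcal R_k$ for all $k<(j+1)T$, then $z_{(j+1)T}=\Psi^j(\Psi_0(x_0,u_0))$.

(iii) If $x_0$ and the points $\Psi^j(\Psi_0(x_0,u_0))$, $j\in\mathbb N_{0:J}$, have norm at most $2n$, then $\|z_k\|\le2n$ for all $k\le(J+1)T$.

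Here $0\le T-\log_L\lambda\le C(n,L)$, and $H$ depends only on $n,L,\lambda,C_\psi$.

*Proof.* Call a smooth map *elementary* if it fixes the origin and has a triangular Jacobian with a constant positive diagonal. The map $\Psi_0(\cdot,u)$ and the assignments (9) are elementary and $\Lambda$-Lipschitz, where $\Lambda=n+4$. After padding $\Psi_0$ with identities, both $\Psi_0$ and $\Psi$ have the form
$$\operatorname{diag}(\mu I_d,1)\circ S_{2d}\circ\dots\circ S_1,\qquad\mu\in\{1,\lambda\},$$
with elementary $\Lambda$-Lipschitz maps $S_i$.

Let $\ell$ be the least integer such that $L_1:=(\Lambda^{2d}\lambda)^{1/\ell}<L$ and $\ell\ge1$, and put $T=2d+\ell$. The composition above can be carried out in $T$ steps:

- first apply the $1$-Lipschitz maps $z\mapsto\Lambda^{-i}S_i(\Lambda^{i-1}z)$ for $i=1,\dots,2d$;
- then apply the matrix $(\Lambda^{2d}\operatorname{diag}(\mu I_d,1))^{1/\ell}$ a total of $\ell$ times.

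This gives elementary $L_1$-Lipschitz maps $g_0,g_1,\dots$. The first block of $T$ maps realizes $\Psi_0$, and every later block realizes $\Psi$. Only $g_0$ depends on $u$. Within a block, the norm of the state is first non-increasing and then non-decreasing.

For a small $\eta>0$, choose a smooth, compactly supported $\chi:\mathbb R^n\to[0,1]$ with $\chi=1$ on $\mathcal B_{3n}(0)$ and $\|z\|\,\|\nabla\chi(z)\|\le\eta$. A slowly decreasing function of $\log\|z\|$ will do. Take $R>3n(L+1)$ so large that $\chi$ is supported in $\mathcal B_{R/3}(0)$. Define
$$f(x,u)=x+Re_1+\sum_{k\ge0}\chi(x-kRe_1)\,(g_k-\mathrm{id})(x-kRe_1).$$
The summands have disjoint supports. On the support of the $k$-th one, with $z=x-kRe_1$,
$$D_xf=\big((1-\chi)I+\chi Dg_k\big)+(g_k(z)-z)\nabla\chi^\top.$$
The first term is triangular, has norm at most $L_1$, and has diagonal entries at least $1/(16\lambda\Lambda)$. The second has norm at most $(L+1)\eta$. For $\eta$ small in terms of $n,L,\lambda$, the Jacobian is therefore nonsingular and has norm at most $L$.

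Since $f(x,u)-x$ is bounded, $f(\cdot,u)$ is a proper local diffeomorphism of $\mathbb R^n$, and hence a diffeomorphism. Condition (A2) follows from Lemma 5(i) and the bounded support of $\chi$. Condition (A3) follows from (8), because the $g_k$ with $k\ge1$ range over finitely many fixed smooth maps.

Finally, $x_k\in\mathcal R_k$ implies $z_{k+1}=g_k(z_k)$ and $\|z_{k+1}\|\le3nL$. This proves (i) and (ii). Together with the behavior of the norm within a block, it also proves (iii). ∎

### C. The specification

**Theorem 2.** Let $n\ge2$, $L>1$, $\alpha\in[0,1]$ and $\epsilon>0$. There are $H,\delta,C$ such that, for every sufficiently large $M$, there are a plant satisfying Assumption 1 and a specification with the following properties.

- The sets $U$ and $X_0$ are finite, $V\le CM$, and the specification is $(1,M,\delta)$-feasible.
- For every $K$, each convex symbolic model that achieves $K$ communications has size at least $L^{(\theta_n-\epsilon)M}$.

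Each $f(\cdot,u)$ is a $C^\infty$ diffeomorphism. If $\alpha=1$, its derivatives of each positive order are bounded independently of $M$ and $u$.

*Proof.* *Parameters.* We fix a large multiple $\lambda$ of $16$ and a large integer $N$, both specified at the end. Let $T$ be as in Lemma 6, and let $r=N-\lceil\gamma N\rceil+1$. Then $1\le r\le N$ and
$$(1-\gamma)N<r\le(1-\gamma)N+1.$$
Given $M$, let $h$ be the largest integer such that $m:=(Nh+h+1)T\le M$. Put
$$B=\lambda^h,\qquad Q=B^N,\qquad D=B^{N-r}\le Q^\gamma,$$
and take $U,v,\zeta$ from Lemma 5.

If $\alpha=1$, let $\psi$ be a fixed smooth function with compact support, $|\psi'|\le4$, and $\psi(t)=t^2$ on $[0,1]$. If $\alpha<1$, let $\psi(t)=Q^{-1}\sin^2(\pi Dt)$. In the latter case, (8) holds with $C_\psi=2\pi^2$, because $D^{1+\alpha}\le Q$.

Let $f$ be the plant of Lemma 6. Its constant $H$ does not depend on $M$. For $\alpha=1$, the plant depends on $M$ only through the bounded vector $v(u)$, which gives the claim on higher derivatives.

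*Specification.* Let $X_S=\bigcup_{k=0}^m(Z_k+kRe_1)$ and $X_F=Z_m+mRe_1$, where
$$Z_k=\begin{cases}Z,&k=(j+1)T,\ \ 0\le j<Nh,\\ Z',&k=(j+1)T,\ \ Nh\le j\le Nh+h,\\ \mathcal B_{3n}(0),&\text{otherwise.}\end{cases}$$
Then $V\le CM$. Let
$$\mathcal W=\Big\{\sum_{l=1}^{Nh}c_l\lambda^{-l}\ \Big|\ c_l\in(\mathbb N_{0:\lambda/16-1})^d\Big\}\subset[0,1/16]^d\cap Q^{-1}\mathbb Z^d.$$
For each triple $(u,i,w)\in U\times\mathbb N_{0:D-1}\times\mathcal W$, define
$$x(u,i,w)=\big(w+t\,v(u)-\psi(t)e_1,\ t\big),\qquad t=\frac{i+\zeta(u)}{D}.$$
Let $X_0$ be the set of these points. All of them have norm at most $2n$.

*Feasibility.* Hold $u$ from $x=x(u,i,w)$, and write $(s^j,t^j)=\Psi^j(\Psi_0(x,u))$. Then $s^0=w$. By (10) and induction,
$$s^j=\sum_{l>j}c_l\lambda^{j-l}\in[0,1/16]^d,\qquad\mathsf d(\lambda s^j)\le1/16,\qquad t^j\in[0,1].$$
In particular, $s^j=0$ for $j\ge Nh$. Let $\delta=1/(32\lambda)$. These bounds and Lemma 6(ii), (iii) give $\mathcal B_{2\delta}(z_k)\subseteq Z_k$ for every $k\le m$. Hence $X_0\subseteq W_1$.

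*A necessary condition.* Let $x$ be any point of $\mathcal R_0$ that has a safe trajectory to $X_F$ with first input $u'$. By Lemma 6(i), this trajectory satisfies $z_k\in Z_k$ for all $k\le m$. Write $(s^j,t^j)=z_{(j+1)T}$. Lemma 6(ii) and (10) give
$$s^{Nh}\equiv Q\,y(x,u')\pmod{\mathbb Z^d}.$$
On $Z'$, the map $\Psi$ multiplies $s$ by $\lambda$. Thus $s^{Nh+h}=Bs^{Nh}$, while $\|s^{Nh+h}\|_\infty\le1/8$. We conclude that
$$\mathsf d\big(Q\,y(x,u')\big)\le\frac1{8B}. \tag{11}$$

*No two triples share a cell.* Consider a convex symbolic model that achieves $K$ communications. Suppose that $x(u,i,w)$ and $x(\bar u,\bar\imath,\bar w)$ both lie in $E_q$ for some $q\in P^{(K)}$. The cell is convex and lies in $X_S$, so it lies in $\mathcal R_0$ and $q\notin\widetilde X_F$. Therefore there is one input $u'$ for which (11) holds on all of $E_q$.

First,
$$Q\,y(x(u,i,w),u')=Qw+B^r(v(u)-v(u'))(i+\zeta(u)).$$
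By Lemma 5, this contradicts (11) unless $u=u'$. Similarly, $\bar u=u'$.

Second, consider the segment between the two points, which lies in $E_q$. By (11) and continuity, $Q\,y(\cdot,u)$ stays within $1/(8B)$ of a single integer vector along this segment. Its values at the endpoints are the integer vectors $Qw$ and $Q\bar w$. Hence $w=\bar w$.

Third, suppose that $i\ne\bar\imath$. The $t$-coordinates of the endpoints then differ by a nonzero integer multiple of $1/D$. Along the segment, the first component of $y(\cdot,u)-w$ equals $\psi$ minus its chord. There are two cases.

- If $\alpha=1$, this difference has absolute value at least $1/(4D^2)\ge1/(4Q)$ at the midpoint.
- If $\alpha<1$, the chord is constant and $\psi$ takes both values $0$ and $1/Q$. So the difference reaches at least $1/(2Q)$ in absolute value.

Both cases contradict the preceding paragraph, and the two triples are equal.

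*Counting.* The size of the model is at least the number of triples, which is
$$|U|\cdot D\cdot(\lambda/16)^{dNh}\ \ge\ c\,16^{-dNh}B^{nN-r/n-2}\ \ge\ c\,16^{-dNh}B^{\theta_nN-3}.$$
As $M\to\infty$, we have $M/h\to(N+1)T$. The base-$L$ logarithm of the last expression, divided by $M$, therefore tends to
$$\frac{(\theta_nN-3)\log_L\lambda-dN\log_L16}{(N+1)T}.$$
Since $T=\log_L\lambda+O(1)$, this exceeds $\theta_n-\epsilon$ when $N$ and $\lambda$ are large enough. ∎

Theorems 1 and 2, together with Remark 1, give the following answer to Problem 1.

**Corollary 1.** For all $n\ge2$, $L>1$ and $\alpha\in[0,1]$, the exponent of Problem 1 satisfies
$$n-\frac{\alpha}{n(1+\alpha)}\le\Theta\le n.$$
The first inequality is an equality if $n=2$ or $\alpha=0$. □

## V. Illustrative example

We illustrate the construction for $n=2$ and $\alpha=1$. Here $v(u)=u$, so $f$ is affine in $u$ and its formula does not depend on $M$. For $t\in[0,1]$, condition (11) says that $s-ut+t^2$ must be close to a multiple of $1/Q$. The states that succeed with a given input therefore lie in thin strips around parallel parabolas.

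Up to an arbitrarily small loss in the exponents, $Q=L^M$, and the lower bound is the product of three factors.

| Factor | Reason |
|---|---|
| $L^{M}$ | Each input has this many strips, and a connected cell stays in one of them. |
| $L^{M/2}$ | A parabolic strip of width $L^{-M}$ needs this many convex pieces. |
| $L^{M/4}$ | There are this many inputs, and each piece contains an initial state for which no other input works. |

The only input that affects a successful trajectory is the first one, and $|U|\le B^{r/2}\le L^{(1/4+\epsilon)M}$ for large $N$. Counting control signals thus detects only the last factor.

A small modification shows that the whole cost can come from saving a single communication. Add the inputs $-1/2$ and $-1$, with
$$f(x,-1/2)=x+Re_2,\qquad f(x,-1)=x-Re_1.$$
Add $\mathcal B_{3n}(Re_2)$ to $X_S$, and add $\mathcal B_{3n}(Re_2-Re_1)$ to both $X_S$ and $X_F$. Assumption 1 still holds, with a larger $H$ that is independent of $M$.

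The two new balls and $\mathcal R_0$, together with $\mathbb R^2$ as an unsafe cell, form a model of size $3$ that achieves two communications. However, neither new input reaches the target safely when it is held from $\mathcal R_0$, and the old inputs do not lead from any $\mathcal R_k$ into the new balls. The proof of Theorem 2 therefore still applies with $K=1$. Reducing the number of communications from two to one raises the least size from at most $3$ to at least $L^{(7/4-\epsilon)M}$.

## VI. Conclusions and future work

We studied how far convex cells can reduce the symbolic models used in self-triggered design. Under Assumption 1 and with a fixed margin, the worst-case exponent $n$ of the lattice model can be lowered by at most $1/(2n)$ for $n\ge2$. For planar plants with a Lipschitz Jacobian this gain is attained, and the optimal exponent is $7/4$.

Three questions remain open. The first is the exact exponent for $n\ge3$ and $\alpha>0$. The second is the exponent when $U$ must be an interval. In the smooth planar case, Theorem 1 still gives the upper bound $7/4$, whereas the proof of Theorem 2 with $v=\zeta=0$ gives only the lower bound $3/2$. The third is whether the cells of Theorem 1 can be computed in time comparable to their number.
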